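# Can a Hard Budget Speed Up Policy Learning? Fast Rates under Misspecification for Fixed-Size Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ observations, empirical welfare maximization (EWM) approaches the best of $N$ possibly misspecified policies at the rate $\sqrt{\log N/n}$. For unit-by-unit decisions, no method has a better worst-case rate. We show that this can change when treatment is allocated in batches of fixed size under a hard budget with heterogeneous costs. Suppose that the candidate scores are positive, continuously distributed, and *contested*, meaning roughly that every unit can tie with a bundle of others and that some budget is occasionally left unspent. Then an even lottery between two different knapsack policies is wasteful: another feasible policy treats everyone with higher probability. We use this to construct a rule whose expected shortfall from the best value $v>0$ in the class is $O(\log N/(nv))$ in randomized trials with bounded outcomes. No model, smoothness, or margin condition is placed on the treatment effect. The rate is minimax optimal for $v\gtrsim\sqrt{\log N/n}$, whereas EWM and every other rule that stays within the class have worst-case shortfall of order at least $\sqrt{\log N/n}$. With equal costs, no rule improves on that order. For general downward-closed constraints and continuously distributed scores, we give a necessary and sufficient condition for beating the root-$n$ rate. In observational data, the doubly robust bias enters the fast rate only through its square. Constants depend on the batch size.

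## 1 Introduction

A planner who cannot treat everyone usually scores the available units and selects the feasible group with the largest total score. The score may be fitted to the conditional average treatment effect (CATE), or chosen by empirical welfare maximization (EWM). The case for EWM is its robustness. However inaccurate the score model is, EWM competes with the best policy in the model at the root-$n$ rate, and this rate is minimax optimal for unit-by-unit decisions (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Known uniform improvements restrict the unknown treatment effect.

Anonymous (2027) compares the two approaches when every deployment batch must meet a hard budget. In a knapsack model with four covariate types, weighted CATE estimation wins under correct specification and EWM wins under sufficient misspecification. Both have local regret of order $n^{-1/2}$, and both select from the same policies. This leaves open whether either is the right response to misspecification:

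> *Under a hard budget with heterogeneous costs, how quickly can one match the best policy in a class when the CATE is unrestricted, and does EWM attain that rate?*

In this paper, we show that the rate can be $1/n$ and that EWM then misses it. Suppose that two policies look equally good and that their treatment probabilities are at $L_2$ distance $d$. Choosing between them risks a loss of order $d/\sqrt n$, and tossing a coin does no better. A knapsack, however, trades single units against bundles, and two different scores make these trades at inconsistent rates. Under our conditions, removing the inconsistency frees enough resources to raise every treatment probability by order $d^2$. If the policies have value $v$, the net loss is of order at most

$$\max_{d\ge0}\{d/\sqrt n-vd^2\}=\frac1{4nv}.$$

Our **contributions**, all for a fixed batch size, are the following. (1) For contested scores, we prove this quadratic improvement over lotteries (Theorem 2). (2) For such scores, we give a tuning-free rule with the minimax rate $\min\{\sqrt{\log N/n},\log N/(nv)\}$ (Theorems 3 and 4). It does not need to know the covariate law. (3) We show that rules confined to the class remain at the root-$n$ rate, as do all rules when costs are equal (Theorem 1 and Corollary 1). (4) For general constraints and continuously distributed scores, we characterize when the root-$n$ rate can be beaten (Theorem 5).

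## 2 Related Work

**Fast rates in policy learning.** Kitagawa and Tetenov (2018) and Hu et al. (2022) obtain fast rates under correct specification and a margin condition. Girard et al. (2025) allow misspecification under a margin-type condition. Luedtke and Chambaz (2017) obtain faster rates at a fixed distribution. Our bounds are uniform over treatment effects for which the best value in the class is at least $v$. The batch model and its complete U-statistic criterion come from Anonymous (2027), whose finite-class deviation bound has order $\sqrt{m\log N/n}$ for batches of size $m$. Like Clémençon et al. (2008), we exploit the reduced variance of a U-statistic.

**Aggregation and curvature.** For squared loss, aggregation attains the rate $\log N/n$, although selection does not. Our rule follows the two-step pattern of the empirical star algorithm (Audibert, 2007). The closest result is that of Bousquet and Zhivotovskiy (2021). They obtain fast agnostic rates in classification by abstaining where two classifiers disagree, provided that abstention is cheaper than a random guess. Curved decision sets also give fast rates in online linear optimization (Huang et al., 2017; Dekel et al., 2017). In these works, the benefit of hedging is built into the loss or the decision set. Here welfare is linear, each batch has finitely many allocations, and the learner has the same options as its competitors. The curvature has to be derived from the budget.

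**Geometry of allocation.** Interim allocation probabilities are standard in mechanism design (Border, 1991), and lotteries over efficient assignments can be inefficient (Bogomolnaia and Moulin, 2001). Ziliaskopoulos et al. (2026) study the second-order behavior of regret through ties between optimizers. We need a quantitative bound that is uniform over treatment effects and valid on a finite sample. Its proof rests on the stability of additive equations, in the spirit of linearity testing (Blum et al., 1993).

## 3 Problem Setup

**Data and causal identification:** We observe $n$ independent copies of $(X,A,Y)$, where $X\sim P$ and $A\in\{0,1\}$. The CATE is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. We write $Pa=\mathbb Ea(X)$, $\langle a,b\rangle=P(ab)$, and $\|a\|^2=Pa^2$.

**Assumption 1 (Causal assumptions).** *Consistency, conditional ignorability, and no interference hold, $Y\in[0,1]$, and the propensity $e(X)$ lies in $[\underline e,1-\underline e]$ for a known $\underline e>0$.*

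A *randomized trial* is such a law with known propensity $1/2$.

**Hard-budget allocation:** A batch consists of $m\ge2$ fresh draws from $P$. With costs $0<c(x)\le\bar c$, its feasible allocations are

$$\mathcal Z(x_{1:m})=\Big\{z\in\{0,1\}^m:\sum_i c(x_i)z_i\le B\Big\}.\tag{1}$$

Theorems 2–5 allow any nonempty feasible sets that are invariant under relabeling and closed under removing treated units. A policy $\pi$ chooses a feasible allocation in every batch, possibly at random. By relabeling the batch at random, we take all policies to be symmetric. The *decoder* $\pi_f$ of a score $f$ maximizes $\sum_i z_if(x_i)$.

**Assumption 2 (Continuous scores).** *For some $L\ge1$, every candidate score satisfies $|f|\le L$, and $f(X)$ has a density bounded by $L$.*

The maximizer is then almost surely unique.

**Policy value and excess regret:** Define the interim allocation, value, oracle value, and regret by

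$$q_\pi(x)=\mathbb E[\pi_1(X_{1:m})\mid X_1=x],\qquad V(\pi)=\langle\tau,q_\pi\rangle,$$
$$W(\tau)=\max_\pi\langle\tau,q_\pi\rangle,\qquad R_\tau(\pi)=W(\tau)-\langle\tau,q_\pi\rangle.$$

We abbreviate $\pi_f$ to $f$ in this notation. For a score class $\mathcal F$, the *excess regret* of a learning rule is

$$\mathcal E(\widehat\pi)=v_{\mathcal F}-\mathbb EV(\widehat\pi),\qquad v_{\mathcal F}=\sup_{f\in\mathcal F}V(f).$$

Since treating nobody has value zero, we consider $v_{\mathcal F}>0$. A rule is *proper* if it selects $f\in\mathcal F$ from the training data, possibly at random, and deploys $\pi_f$. EWM and CATE regression over $\mathcal F$ are proper.

The symbols $\lesssim$ and $C$ involve constants that depend only on $m$, $L$, $\underline e$, and, where it is imposed, the intervals and ties of Assumption 3 below.

## 4 Statistical Comparison of Proper and Improper Allocation Rules

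### 4.1 The Limits of Selecting within the Class

We begin with a lower bound that applies to proper rules, and to all rules when the decoder exhausts the budget.

**Theorem 1 (Slow rates).** *Consider the budget (1) and a score $f_0$ satisfying Assumption 2. Let $w$ be the expected unspent budget of $\pi_{f_0}$, and put*

$$\sigma^2=2\,\mathbb E\operatorname{Var}\{q_{f_0}(X)\mid c(X)\},\qquad v_0=\frac{B-w}{4m\bar c}.$$

*For every integer $1\le k\le n$, there are a covariate law and a class of $2^k$ scores, each with the same joint law of score and cost as $f_0$, with the following property. For every proper rule, some randomized trial has $v_{\mathcal F}\ge v_0$ and*

$$\mathcal E(\widehat\pi)\ge\frac{\sigma^2}{32}\sqrt{\frac kn}.$$

*For an arbitrary rule, the same holds with $w/(4m\bar c)$ subtracted from the right side.*

With unit costs, positive scores, and $B\in\{1,\ldots,m-1\}$, we have $w=0$ and $\sigma>0$. Thus no rule beats $\sqrt{\log N/n}$ in the worst case under a capacity constraint. Heterogeneous costs can leave budget unspent, and we next show how to use it.

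### 4.2 When Is a Lottery Wasteful?

Partition the covariate space into finitely many *types*, for example the cost levels. Give each type $j$ a bounded nonempty open interval $K_j\subset(0,\infty)$, called its *core*, and a compact interval $I_j\subset(0,\infty)$.

A *tie* consists of types $j_1,\ldots,j_m$, positive numbers $t_1,\ldots,t_m$, and allocations $z\ne z'$ that are the only maximizers of $\sum_i z_it_i$ in every batch with these types. Put $s=z-z'$, and call unit $i$ *exchanged* if $s_i\ne0$. In a *core tie*, $t_i\in K_{j_i}$ for every $i$.

**Assumption 3 (Contested scores).** *For some $\zeta\in[0,1/16]$:*

1. ***Coverage.*** *Every $f\in\mathcal F$ satisfies $f\ge1/L$, and $P(\text{type }j,\ f\in I)\ge|I|/L$ for all intervals $I\subset K_j$.*
2. ***Bundle exchange.*** *For every $j$ and $t\in K_j\cup I_j$, some tie has $(j_1,t_1)=(j,t)$, has $t_i\in K_{j_i}$ for $i\ge2$, and exchanges unit 1 and at least two other units.*
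3. ***No second invariant.*** *If $\sum_i s_i(a_{j_i}t_i+b_{j_i})=0$ at every core tie, then all $a_j$ are equal and all $b_j$ vanish.*
4. ***Few exceptions.*** *For $f\in\mathcal F$, the set $\mathcal C_f=\{x:f(x)\in I_{\mathrm{type}(x)}\}$ has probability at least $1-\zeta$. For $f,g\in\mathcal F$ and $\lambda>0$, $\|f-\lambda g\|\le L\|(f-\lambda g)\mathbf 1_{\mathcal C_f\cap\mathcal C_g}\|$.*

None of these conditions involves outcomes. Condition 2 says that the sizes of the scores matter, beyond their order. Condition 3 excludes, for example, the case in which tied allocations always cost the same. The inequality in condition 4 is automatic when $\zeta=0$.

**Proposition 1 (Knapsack examples).** *Let the costs take finitely many integer values, including 1 and at least one other. Let $B$ be an integer with $\bar c\le B\le m-1$, and let Assumption 2 hold. After enlarging $L$, Assumption 3 holds:*

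*(a) with $\zeta$ arbitrarily small, if $\mathcal F$ lies in a finite-dimensional linear space, all ratios $f/c$ lie in $[l,u]$ with $u>2l>0$, and their densities at each cost level are bounded below on compact subsets of $(l,u)$, uniformly over $\mathcal F$;*

*(b) with $\zeta=0$, if some cost greater than 1 divides $B$, the scores lie in $[1,11]$ at cost 1 and in $[2.5c,7.5c]$ at each cost $c\ge2$, and their densities are bounded below on $(2,8)$ and $(3c,7c)$ respectively, uniformly over $\mathcal F$.*

**Theorem 2 (Improvement over a lottery).** *Under Assumptions 2 and 3 with $\zeta=0$, there is a constant $\gamma>0$ such that, for all $f,g\in\mathcal F$, some feasible policy $\pi$ satisfies*

$$q_\pi(x)=\frac{q_f(x)+q_g(x)}2+\gamma\|q_f-q_g\|^2\quad\text{for }P\text{-almost every }x.$$

Each of $\pi_f$ and $\pi_g$ is exactly optimal for some positive treatment effect, so neither admits such an improvement by itself.

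### 4.3 A Rule with a Fast Rate under Arbitrary Misspecification

The policy in Theorem 2 depends on $P$, and an error of order $n^{-1/2}$ in implementing it could erase its benefit. We therefore place the deployment batch in a pool of training covariates and solve the problem on that pool. The batch is a uniformly random subset of the pool, so the computed treatment probabilities are exact. This use of exchangeability goes back at least to Haussler et al. (1994).

Let $|\mathcal F|=N\ge2$ and $n\ge3m$. Split the sample into three parts of size $\lfloor n/3\rfloor$. The *improved-lottery rule* has three steps.

**Step 1: EWM.** On the first part, fit outcome regressions $\widehat\mu_a\in[0,1]$ and a propensity $\widehat e\in[\underline e,1-\underline e]$. On the second, compute

$$\widehat\Gamma=\widehat\mu_1-\widehat\mu_0+\frac{A(Y-\widehat\mu_1)}{\widehat e}-\frac{(1-A)(Y-\widehat\mu_0)}{1-\widehat e}.$$

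Let $\widehat V(f)$ be the average of $m^{-1}\sum_i\pi_{f,i}\widehat\Gamma_i$ over all $m$-subsets of the second part. Let $\widehat f$ maximize $\widehat V$, with maximum $\widehat v$.

**Step 2: Gains from hedging.** Form a pool $S$ from the covariates of the third part and the deployment batch, listed in random order. A pool policy $\pi$ assigns a lottery over feasible allocations to each $m$-subset of $S$. Let $q^S_\pi(i)$ be the probability that it treats $i$ in a random $m$-subset containing $i$, and let $\|\cdot\|_{1,S}$ denote average absolute value over $S$. For each $g\in\mathcal F$, solve

$$G(g)=\max_{\pi,\ 0\le\varepsilon\le1}\left\{\frac{\varepsilon\widehat v}2-\left\|q^S_\pi-\frac{q^S_{\widehat f}+q^S_g}2-\varepsilon q^S_{\widehat f}\right\|_{1,S}\right\}\ge0.\tag{2}$$

**Step 3: Allocation.** Let $\widetilde f$ maximize $\widehat V+G$. Allocate the batch by a pool policy $\widetilde\pi$ attaining $G(\widetilde f)$.

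The rule meets the budget in every batch and uses none of the quantities in Assumption 3. For fixed $m$, problem (2) is a linear program of size $O(n^m)$.

Let $\beta(x)=\mathbb E[\widehat\Gamma\mid X=x,\text{first part}]-\tau(x)$, and define

$$\rho^2=\frac{\log N}n+\mathbb E\|\beta\|^2.$$

In a randomized trial we take $\widehat e=e$, so $\beta=0$. In general, $|\beta|\le\underline e^{-1}|\widehat e-e|\sum_a|\widehat\mu_a-\mu_a|$, where $\mu_a(x)=\mathbb E[Y\mid A=a,X=x]$.

**Theorem 3 (Fast excess regret).** *Under Assumptions 1 and 2, if $v_{\mathcal F}>0$, the improved-lottery rule satisfies $\mathcal E(\widehat\pi)\lesssim\rho$. If Assumption 3 also holds and $v_{\mathcal F}\ge16\zeta$, then*

$$\mathbb EV(\widehat\pi)\ \ge\ \max_{f\in\mathcal F}V(\pi_f)-C\min\left\{\rho,\ \frac{\rho^2}{v_{\mathcal F}}\right\}.$$

There is no approximation-error term. The CATE may be discontinuous, change sign, and lie far from every candidate score. The best policy in the class need not be unique.

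**Theorem 4 (Matching lower bound).** *Let one score $f_0$ satisfy Assumptions 2 and 3 with $\zeta=0$. There is $\kappa>0$ such that, for all integers $1\le k\le\kappa n$ and all $0<v\le\kappa$, some covariate law and class of $2^k$ scores satisfy these assumptions with the same constants and have the following property. For every rule, some randomized trial has $v_{\mathcal F}\ge v$ and*

$$\mathcal E(\widehat\pi)\ge\kappa\min\left\{\sqrt{\frac kn},\ \frac k{nv}\right\}.$$

*In this trial, the CATE is a positive multiple of a score in the class.*

Thus, for $\zeta=0$, arbitrary misspecification does not change the minimax rate. It does change the rate of proper rules. If $f_0$ is as in Proposition 1(b), then $\sigma>0$, and the classes of Theorem 1 also satisfy Proposition 1(b).

The separation already occurs for the batch size, budget, and cost levels of Anonymous (2027), once the baseline score is continuous.

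**Corollary 1 (A one-parameter model).** *Let $m=3$ and $B=2$, with costs 1 and 2 equally likely. Let $b(X)$ be uniform on $[1.5,8.5]$ at cost 1 and on $[5.5,14.5]$ at cost 2. Let $\psi(X)$ be an independent uniform sign, and let $\mathcal F=\{b+\theta\psi:|\theta|\le1/2\}$. There is $v>0$ such that, over randomized trials with $v_{\mathcal F}\ge v$, every proper rule has worst-case excess regret $\gtrsim n^{-1/2}$. The improved-lottery rule on a grid of mesh $1/n$ has excess regret $\lesssim(\log n)/n$.*

The lower bound covers EWM and least-squares CATE estimation with any weights.

### 4.4 Which Constraints Allow an Improvement?

Fix $P$, the constraint, and a possibly infinite family $\mathcal G$ satisfying Assumption 2. Its scores may have either sign. Call $\mathcal G$ *flat* if, for some $a\in(0,1]$,

$$\inf\big\{R_\tau(f)+R_\tau(g):\ f,g\in\mathcal G,\ \|q_f-q_g\|\ge a,\ |\tau|\le1,\ W(\tau)\ge a\big\}=0.$$

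In words, two substantially different decoders can be almost optimal for the same nontrivial treatment effect.

**Theorem 5 (Dichotomy).** *(a) Suppose that $\mathcal G$ is not flat. For all $v,\kappa>0$, there is $C'<\infty$ such that, under Assumption 1, the improved-lottery rule satisfies*

$$\mathcal E(\widehat\pi)\le\kappa\rho+C'\rho^2$$

*for every finite $\mathcal F\subset\mathcal G$ with $v_{\mathcal F}\ge v$. Its excess regret is therefore uniformly $o(\rho)$ as $\rho\to0$.*

*(b) Suppose that $\mathcal G$ is flat. There are $v,\kappa>0$ such that, for every $n$, some two-element $\mathcal F\subset\mathcal G$ forces every rule to have $\mathcal E(\widehat\pi)\ge\kappa/\sqrt n$ in some randomized trial with $v_{\mathcal F}\ge v$.*

The same rule therefore beats the root-$n$ rate on every family for which any rule can do so at all levels $v$.

## 5 Conclusion

For contested scores under a hard budget, robustness to misspecification does not require the root-$n$ rate. The optimal rate is attained by improving on a lottery between two nearly best policies, and selection within the class cannot attain it.

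The results have three limitations. First, they concern expected welfare. Second, Assumption 3 is sufficient for the $1/n$ rate, but we do not claim that it is necessary. Third, the batch size is fixed, and this restriction matters. Take integer costs, positive scores, $P(c=1)=p$, and an integer $B\le pm/2$. Budget is then left unspent only if fewer than $B$ units cost 1, so $w\le Be^{-pm/8}$. By Theorem 1, large batches of this kind can require very large samples before the rate improves.

## A Disagreement and Duality

Define

$$d(\pi,f)=\big\|\mathbb P\{\pi(X_{1:m})\ne\pi_f(X_{1:m})\mid X_1\}\big\|.$$

On decoders this is a pseudometric, and $\|q_\pi-q_f\|\le d(\pi,f)\le1$.

**Lemma 1.** *Under Assumption 2, $d(f,g)^4\lesssim\|q_f-q_g\|$. If also $f\ge1/L$, then for every policy $\pi$ and every $\lambda\ge0$,*

$$d(\pi,f)^2\lesssim R_f(\pi),\qquad d(f,g)\lesssim\|f-\lambda g\|.$$

*Proof.* We use an elementary isolation argument (compare Beier and Vöcking, 2006). Let $\Delta$ be the minimum of $|\sum_i s_if(X_i)|$ over nonzero $s\in\{-1,0,1\}^m$. The density bound gives $\mathbb P(\Delta\le u)\le Cu$. Any departure from $\pi_f$ loses at least $\Delta$ in total score, so

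$$mR_f(\pi)\ge u\{\mathbb P(\pi\ne\pi_f)-Cu\}.$$

Optimizing $u$ gives $R_f(\pi)\gtrsim\mathbb P(\pi\ne\pi_f)^2\ge d(\pi,f)^4$.

If $f\ge1/L$, sign vectors supported on the first coordinate matter only when $u\ge1/L$. Hence $\mathbb P(\Delta\le u\mid X_1)\le Cu$. Repeating the argument conditionally on $X_1$ gives $R_f(\pi)\gtrsim d(\pi,f)^2$. The remaining claims follow from

$$R_f(g)\le R_f(g)+\lambda R_g(f)=\langle f-\lambda g,q_f-q_g\rangle\le\|f-\lambda g\|\,\|q_f-q_g\|.\tag{3}$$

□

The set of interim allocations is convex. By duality in $L_1$, every bounded $u\ge0$ satisfies

$$\inf_\pi\|q_\pi-u\|_1=\sup_{0\le\tau\le1}\{\langle\tau,u\rangle-W(\tau)\}.\tag{4}$$

The restriction to $\tau\ge0$ is valid because downward closure gives $W(\tau)=W(\tau_+)$. The infimum is attained because policies, viewed as maps into $\operatorname{conv}\mathcal Z(x_{1:m})$, form a weakly compact set in $L_2$. For $u=(q_f+q_g)/2+\varepsilon q_f$, the expression in braces equals

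$$\varepsilon\langle\tau,q_f\rangle-\tfrac12\{R_\tau(f)+R_\tau(g)\}.\tag{5}$$

The same identities hold on the pool.

## B Proof of the Lottery Improvement Theorem

Assumptions 2 and 3 hold throughout this section. We work under an approximation $Q$ of $P$ so that the results also apply to the pool.

Put $\mathcal C_{fg}=\mathcal C_f\cap\mathcal C_g$ and $\phi_{fg}=(f-\lambda_{fg}g)\mathbf 1_{\mathcal C_{fg}}$, where $\lambda_{fg}\in[L^{-2},L^2]$ is chosen so that $P\phi_{fg}=0$. For $\delta>0$, call a probability measure $Q$ *$\delta$-accurate* if each of

$$|(Q-P)(\text{type }j,\ f\in I)|,\quad|(Q-P)(\mathcal C_{fg})|,\quad|Q\phi_{fg}|,\quad\big|\|\phi_{fg}\|_Q-\|\phi_{fg}\|\big|\tag{6}$$

is at most $\delta$, for all $f,g\in\mathcal F$, types $j$, and intervals $I$. Here $\|\cdot\|_Q$ is the $L_2(Q)$ norm. Let $R^Q$ denote regret for batches drawn from $Q^m$, with any tie-breaking rule.

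**Lemma 2.** *Let $Q$ be $\delta$-accurate, let $f\in\mathcal F$, and let $\tau\ge0$ satisfy $Q\tau=1$. Put $h=R^Q_\tau(f)^{1/2}+\delta$ and $\Psi(x)=\min\{x^2,|x|\}$. There is $a$ with $|a|\lesssim1$ such that*

$$Q[\Psi(\tau-af)\mathbf 1_{\mathcal C_f}]\lesssim h^2.$$

*Proof.* We may assume that $h$ is below a small constant, since otherwise $a=0$ works. The proof uses finitely many ties, chosen independently of $f$, $\tau$, and $Q$.

Each tie $t^0$ has a radius $r_0>0$ with the following property. At scores within $2r_0$ of $t^0$ in the maximum norm, the decoder returns $z$ if $s\cdot t>0$ and $z'$ if $s\cdot t<0$. We shrink $r_0$ so that the closed $r_0$-neighborhood of each core score remains in its core. Since scores are positive, every tie exchanges at least two units.

Cut $K_j$ into intervals with lengths in $[2L\delta,4L\delta]$. Each such interval $I$ satisfies $Q(\text{type }j,f\in I)\ge|I|/(2L)$. For $t\in K_j$, let $Q_{j,t}$ be $Q$ conditioned on type $j$ and on $f$ lying in the interval that contains $t$. Put $\tau_j(t)=Q_{j,t}\tau$. A draw from $Q_{j,t}$ has score within $4L\delta$ of $t$, and

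$$\int_{K_j}Q_{j,t}\,dt\le2LQ\quad\text{as measures},\qquad\int_{K_j}\tau_j\le2L.\tag{7}$$

*Step 1: Effects nearly balance at a core tie.* Fix a core tie and an exchanged index $k$. For $y=(t_i)_{i\ne k}$, let $t(y,u)$ be the completion of $y$ with $s\cdot t=u$. Fix a Lipschitz function $0\le\chi(y)\le1$ that equals one near $(t_i^0)_{i\ne k}$ and is supported within $r_0/(4m)$ of that point. With $h_0=4mLh$, define

$$H^\pm(y)=\frac1{h_0}\int_{h_0}^{2h_0}\sum_i s_i\tau_{j_i}(t_i(y,\pm u))\,du.$$

Draw $X_i\sim Q_{j_i,t_i}$ independently. If $s\cdot t>h_0$, the decoder returns $z$ while $z'$ is feasible. The batch regret is then at least $m^{-1}(\sum_i s_i\tau(X_i))_-$. The symmetric statement holds if $s\cdot t<-h_0$. Jensen's inequality and (7) give

$$\int\chi\,\{(H^+)_-+(H^-)_+\}\lesssim R^Q_\tau(f)/h_0\lesssim h.$$

Only the $k$th term differs between $H^+$ and $H^-$. In that term, a change of $u$ can be absorbed by translating another exchanged coordinate of $y$. Since $\chi$ is Lipschitz and $\int\tau_{j_k}\le2L$, we obtain $|\int\chi(H^+-H^-)|\lesssim h$. Therefore

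$$\int\chi|H^+|=\int\chi H^++2\int\chi(H^+)_-\lesssim h.\tag{8}$$

*Step 2: Each $\tau_j$ is nearly affine.* Fix $t\in K_j$ and take the tie from condition 2, in which units $1$, $2$, and $k$ are exchanged. By Fubini's theorem, we can fix the remaining coordinates in (8) so that, for a constant $\alpha>0$,

$$\iint_{[-3\alpha,3\alpha]^2}|\varphi_1(x)+\varphi_2(x')+\varphi_3(x+x')|\,dx\,dx'\lesssim h.$$

Here $\varphi_1(x)=s_1\tau_j(t+s_1x)$, and $\varphi_2,\varphi_3$ collect the other terms. For $0<\nu\le\alpha$, compare the integrand at $(x+\nu,x')$ and $(x,x'+\nu)$. The term $\varphi_3$ cancels. Averaging over $x'$ shows that $\varphi_1(\cdot+\nu)-\varphi_1$ is within $O(h)$ of a constant in $L_1[-2\alpha,2\alpha]$. Hence

$$\int_{-\alpha}^{\alpha}|\varphi_1(x+2\nu)-2\varphi_1(x+\nu)+\varphi_1(x)|\,dx\lesssim h.$$

Whitney's theorem (DeVore and Lorentz, 1993) states that the $L_1(I)$ distance from $\varphi$ to the affine functions is at most an absolute constant times

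$$\sup_{\nu>0}\int_{\{x:\,x,\,x+2\nu\in I\}}|\varphi(x+2\nu)-2\varphi(x+\nu)+\varphi(x)|\,dx.$$

Thus $\tau_j$ is within $O(h)$ of an affine function in $L_1$ near $t$.

Let $K_j'\subset K_j$ be a fixed nondegenerate compact interval that contains the core neighborhoods used in Steps 3 and 4. Cover it by finitely many of the open intervals just obtained. Affine approximations on overlapping intervals have coefficients within $O(h)$ of each other. Consequently,

$$\int_{K_j'}|\tau_j(t)-a_jt-b_j|\,dt\lesssim h\tag{9}$$

for some $a_j,b_j$, and $|a_j|+|b_j|\lesssim1$ by (7).

*Step 3: The slopes agree and the intercepts vanish.* Finitely many core ties already imply the conclusion of condition 3, since that condition concerns a finite-dimensional linear system. For each of these ties, substitute (9) into (8). This costs $O(h)$, because every coordinate of $t(y,u)$ has a bounded density under $\chi(y)\,dy$. Replacing $u$ by zero also costs $O(h)$.

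What remains is an affine function of $y$ with $L_1(\chi)$ norm $O(h)$. Its value at the center, $\sum_i s_i(a_{j_i}t_i^0+b_{j_i})$, is therefore $O(h)$. It follows that $(a_j,b_j)_j$ is within $O(h)$ of the kernel of the system. For some $|a|\lesssim1$,

$$\sum_j\int_{K_j'}|\tau_j(t)-at|\,dt\lesssim h.\tag{10}$$

*Step 4: From averages to individual units.* By compactness, finitely many ties from condition 2 suffice for every $x\in\mathcal C_f$ to match the type of unit 1 in one of them, with $|f(x)-t_1^0|\le r_0/(4m)$. Label the units so that $1$, $2$, and $3$ are exchanged.

Put $\xi=\tau(x)-af(x)$ and suppose that $|\xi|\ge C_1h$, where $C_1$ is a large constant. Name $z,z'$ so that $s_1=\operatorname{sign}\xi$. Let $\ell=\kappa\min\{|\xi|,1\}$, where the constant $\kappa\le r_0/4$ satisfies $\kappa|a|\le1/8$.

Set $t_1=f(x)$. Draw $t_3,\ldots,t_m$ independently and uniformly within $r_0/(4m)$ of their tie values. Draw $u$ uniformly from $[\ell,2\ell]$, and determine $t_2$ by $s\cdot t=-u$. The joint density of $(t_2,\ldots,t_m)$ is $O(1/\ell)$. Each marginal density is $O(1)$; for $t_2$, this holds because unit 3 is exchanged.

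Now set $X_1=x$ and draw $X_i\sim Q_{j_i,t_i}$ for $i\ge2$. For large $C_1$ and small $h$, we have $\ell>4mL\delta$, so the decoder returns $z'$. By (10), the expected total gain from switching to $z$ is

$$|\xi|-a\,\mathbb Eu+\sum_{i\ge2}s_i\,\mathbb E\{\tau_{j_i}(t_i)-at_i\}\ge|\xi|-2|a|\ell-Ch\ge|\xi|/2.$$

By (7), the law of $X_{2:m}$ is at most $(C/\ell)Q^{m-1}$. Since batch regret is nonnegative, its conditional expectation under $Q^m$ given $X_1=x$ is $\gtrsim\ell|\xi|=\kappa\Psi(\xi)$. Integrating over $x$ bounds the contribution of these units by $O(h^2)$. Units with $|\xi|<C_1h$ also contribute $O(h^2)$. □

**Lemma 3.** *There is a constant $\gamma\in(0,1]$ with the following property. If $Q$ is $\delta$-accurate, $f,g\in\mathcal F$, and a bounded $\tau\ge0$ satisfies $Q[\tau\mathbf 1_{\mathcal C_{fg}}]\ge Q\tau/2$, then*

$$\tfrac12\{R^Q_\tau(f)+R^Q_\tau(g)\}\ge\{\gamma d(f,g)^2-C\delta^2\}\,Q\tau.$$

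*Proof.* Normalize $Q\tau=1$ and put $h=\{R^Q_\tau(f)+R^Q_\tau(g)\}^{1/2}+\delta$. It suffices to prove $d(f,g)\lesssim h$ when $h$ is small.

Let $a_f,a_g$ be given by Lemma 2. Then $Q[|\tau-a_ff|\mathbf 1_{\mathcal C_{fg}}]\lesssim h$, so $a_f\ge1/(4L)$. The function $a_ff-a_gg$ is bounded, and $\Psi(x+x')\le4\Psi(x)+4\Psi(x')$. With $\lambda=a_g/a_f$, these facts give

$$\|(f-\lambda g)\mathbf 1_{\mathcal C_{fg}}\|_Q\lesssim h.$$

Since $|Q\phi_{fg}|\le\delta$ and $Q[g\mathbf 1_{\mathcal C_{fg}}]\ge1/(2L)$, we get $|\lambda-\lambda_{fg}|\lesssim h$. Thus $\|\phi_{fg}\|\le\|\phi_{fg}\|_Q+\delta\lesssim h$. Lemma 1 and condition 4 now give $d(f,g)\lesssim\|f-\lambda_{fg}g\|\lesssim h$. □

*Proof of Theorem 2.* Apply Lemma 3 with $Q=P$ and let $\delta\downarrow0$. Since $\zeta=0$, it applies to every bounded $\tau\ge0$. The right side of (4) therefore vanishes for $u=(q_f+q_g)/2+\gamma\|q_f-q_g\|^2$. □

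## C Proofs of the Upper Bounds

Write $v=v_{\mathcal F}$ and $r=\sqrt{\log N/n}$, and let $f^*$ attain $v$. We may assume $\rho\le1$. Let $Q$ be the uniform measure on the pool, and let $V_S(\pi)=Q(\tau q^S_\pi)$.

Given the randomly ordered pool and the first two sample parts, the deployment batch occupies a uniformly random $m$-subset of the pool. Hence

$$\mathcal E(\widehat\pi)=\mathbb E\{V_S(f^*)-V_S(\widetilde\pi)\}.\tag{11}$$

### C.1 Concentration

Let $\delta$ be the maximum of $r$ and of the following quantities over $f\in\mathcal F$:

$$|\widehat V(f)-V(f)|+|V_S(f)-V(f)|,\qquad\frac{|(\widehat V-V_S)(f)-(\widehat V-V_S)(f^*)|}{d(f,f^*)+r}.\tag{12}$$

Under Assumption 3, include the quantities (6) as well. We claim that

$$\mathbb E\delta^2\lesssim\rho^2.\tag{13}$$

Consider an order-$m$ U-statistic $U$ of $n$ observations with a symmetric kernel bounded by one. If the conditional mean of the kernel given one observation has variance $\varsigma^2$, then (Arcones, 1995)

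$$\mathbb P\big\{|U-\mathbb EU|>C_m(\varsigma\sqrt{t/n}+t/n)\big\}\le4e^{-t}.$$

Condition on the first sample part. The kernels of $\widehat V(f)-\widehat V(f^*)$ and $V_S(f)-V_S(f^*)$ are bounded by $C\mathbf 1\{\pi_f\ne\pi_{f^*}\}$, so $\varsigma\lesssim d(f,f^*)$. Their means differ by at most $\|\beta\|d(f,f^*)$. Take $t=\log N+u$ and apply a union bound. With probability at least $1-8e^{-u}$, every ratio in (12) is at most $\|\beta\|+Cr(1+u)$.

Apart from a bias of at most $\|\beta\|$, each remaining quantity exceeds $C\sqrt{t/n}$ with probability at most $Ce^{-t}$. For the values and means, this follows from the inequalities of Hoeffding (1963). For the supremum over intervals, it follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For the norms, it follows from Bernstein's inequality applied to $\phi_{fg}^2$. There are $O(N^2)$ such quantities, so integrating the tails proves (13).

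### C.2 The basic inequality

We have $\widehat v\ge v-\delta$ and $V_S(\widehat f)-\widehat v/2\ge(v-3\delta)/2$. Since $|\tau|\le1$, definition (2) gives

$$V_S(\widetilde\pi)\ge\tfrac12\{V_S(\widehat f)+V_S(\widetilde f)\}+G(\widetilde f)-(3\delta-v)_+.$$

The two maximizations in the rule give $\widehat V(\widehat f)\ge\widehat V(f^*)$ and $\widehat V(\widetilde f)\ge\widehat V(f^*)+G(f^*)-G(\widetilde f)$. By (12) and the triangle inequality for $d$,

$$\tfrac12\{V_S(\widehat f)+V_S(\widetilde f)\}-V_S(f^*)\ge\tfrac12\{G(f^*)-G(\widetilde f)\}-\delta\{d(\widehat f,f^*)+d(\widehat f,\widetilde f)\}-\delta^2.$$

Combining the two displays yields

$$V_S(f^*)-V_S(\widetilde\pi)\le\max_{g\in\mathcal F}\{2\delta\,d(\widehat f,g)-G(g)\}+\delta^2+(3\delta-v)_+.\tag{14}$$

The last term is at most $\min\{3\delta,3\delta^2/v\}$.

### C.3 Proof of Theorem 3

Since $G\ge0$ and $d\le1$, equations (11), (13), and (14) give $\mathcal E\lesssim\rho$.

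Now impose Assumption 3, and let $0\le\tau'\le1$ be any function on the pool. Sampling a batch from $Q^m$ repeats an index with probability at most $m^2/|S|$, and this event is independent of each single index. Batch regret is at most the batch average of $\tau'$. The regret $R^S$ for sampling without replacement therefore satisfies

$$R^S_{\tau'}(f)\ge R^Q_{\tau'}(f)-(m^2/|S|)\,Q\tau'.$$

Since $1/|S|\lesssim\delta^2$, Lemma 3 holds for $R^S$ with a larger $C$.

Fix $g$, write $d=d(\widehat f,g)$, and take $\varepsilon=(\gamma d^2-C\delta^2)_+$. If $\tau'$ meets the hypothesis of Lemma 3, then (5) is nonpositive. Otherwise $Q\tau'\le2Q(\mathcal C_{\widehat fg}^c)\le4\zeta+2\delta$, so (5) is at most $\varepsilon(4\zeta+2\delta)$. By (4) and $v\ge16\zeta$,

$$G(g)\ge\varepsilon(\widehat v/2-4\zeta-2\delta)\ge\varepsilon(v/4-3\delta).$$

If $\delta\le v/24$, then

$$2\delta d-G(g)\le2\delta d-\gamma vd^2/8+C\delta^2\lesssim\delta^2/v.$$

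If $\delta>v/24$, then $2\delta d-G(g)\le2\delta\le48\delta^2/v$. Substituting into (14) and taking expectations completes the proof. □

### C.4 Proof of Theorem 5(a)

Here $v$ denotes the given lower bound on $v_{\mathcal F}$, for which (14) remains valid. Fix $\alpha>0$. By Lemma 1 and nonflatness, there is $\varepsilon\in(0,1]$ such that

$$R_{\tau'}(f)+R_{\tau'}(g)\ge2\varepsilon$$

whenever $f,g\in\mathcal G$, $d(f,g)\ge\alpha$, $|\tau'|\le1$, and $\langle\tau',q_f\rangle\ge v/8$. By (4) and (5), each such pair has a policy $\pi_{fg}$ with

$$\|q_{\pi_{fg}}-(q_f+q_g)/2-\varepsilon q_f\|_1\le\varepsilon v/8.$$

Enlarge $\delta$ to cover the difference between this norm and its pool average, for $f,g\in\mathcal F$. Let it also cover $\|q^S_\pi-q_\pi\|_{1,S}$ for these policies and the $N$ decoders. Given $X_i$, the quantity $q^S_\pi(i)$ is a bounded U-statistic with mean $q_\pi(X_i)$. Its error has sub-Gaussian norm $O(n^{-1/2})$, and averaging absolute errors over $i$ preserves this bound. Thus (13) still holds, with a constant independent of $\alpha$.

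If $d(\widehat f,g)\ge\alpha$, using $\pi_{\widehat fg}$ in (2) gives $G(g)\ge\varepsilon v/4-5\delta$. For every $g$, therefore,

$$2\delta\,d(\widehat f,g)-G(g)\le2\alpha\delta+(7\delta-\varepsilon v/4)_+\le2\alpha\delta+\frac{49\delta^2}{\varepsilon v}.$$

Take expectations in (14) and choose $\alpha$ to be a small multiple of $\kappa$. □

## D Proofs of the Lower Bounds

### D.1 A testing bound

For $|\tau|\le1/2$, use the randomized trial in which $Y(a)$ given $X$ is Bernoulli with mean $1/2+(a-1/2)\tau(X)$. The one-observation Kullback–Leibler divergence between two such trials is at most $\frac43\|\tau-\tau'\|^2$. By Pinsker's inequality, the total variation distance between the samples is at most $\sqrt n\|\tau-\tau'\|$.

Let the covariates include an independent label $\iota$ that is uniform on $\{1,\ldots,k\}$. Draw $\omega$ uniformly from $\{-1,1\}^k$, and set $\tau_\omega=\tau_0+\omega_\iota\phi$, where $\phi$ does not depend on $\iota$. Conditioning on the other coordinates of $\omega$, as in Assouad's lemma, gives

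$$\mathbb E\big|\mathbb E[\omega_j\mid\text{data}]\big|\le2\|\phi\|\sqrt{n/k}.\tag{15}$$

Summing over labels shows that every rule satisfies

$$\mathbb E\langle\omega_\iota\phi,q_{\widehat\pi}\rangle\le2\|\phi\|^2\sqrt{n/k}.\tag{16}$$

In each proof below, we bound the average excess regret over $\omega$.

### D.2 Proof of Theorem 1

Write $q_{f_0}=H(c,f_0)$. Take $X=(c,U_1,U_{-1},\iota)$, where $U_1$ and $U_{-1}$ are conditionally independent copies of the score $f_0$ given the cost. Let $f_\omega=U_{\omega_\iota}$, so that $q_{f_\omega}=H(c,U_{\omega_\iota})$. The function $D=H(c,U_1)-H(c,U_{-1})$ has norm $\sigma$.

Set $\tau_0=c/(4\bar c)$, $\phi=\eta D$, and $\eta=\sqrt{k/n}/8$. Every decoder in the class has $\langle\tau_0,q\rangle=v_0$. Every feasible policy has $\langle\tau_0,q\rangle\le v_0+w/(4m\bar c)$.

By the symmetry of $U_1$ and $U_{-1}$, the value of $f_\omega$ under $\tau_\omega$ is $v_0+\eta\sigma^2/2$. By (16), the term $\omega_\iota\phi$ contributes at most $\eta\sigma^2/4$ to the average value of any rule. Subtraction proves both claims. □

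### D.3 Proof of Theorem 4

Adjoin $\iota$ to the covariates and fix one type. Divide its core into $2\ell$ intervals of equal probability. Swap consecutive pairs of intervals by the increasing measure-preserving maps, and let $f_1$ be the score obtained from $f_0$ by this swap on that type. The density bounds give $\|f_1-f_0\|\asymp1/\ell$.

Let $f_\omega$ equal $f_0$ where $\omega_\iota=1$ and $f_1$ elsewhere. All these scores have the same joint law with the type, so they satisfy Assumptions 2 and 3 with the same constants. They also have a common mean $\mu$.

Apply Lemma 2 to $f=f_{\omega'}$ and $\tau=f_\omega/\mu$, with $Q=P$. Taking means shows that $a=1/\mu+O(h)$. Letting $\delta\downarrow0$ gives $\|f_\omega-f_{\omega'}\|^2\lesssim R_{f_\omega}(f_{\omega'})$. By (3),

$$\|q_{f_\omega}-q_{f_{\omega'}}\|^2\gtrsim\|f_\omega-f_{\omega'}\|^2\gtrsim\frac{\#\{j:\omega_j\ne\omega'_j\}}{k\ell^2}.$$

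Take $\tau_\omega=\lambda f_\omega$, with $\lambda=\max\{Cv,\sqrt{k/n}\}$ and $\ell=\lceil C\lambda\sqrt{n/k}\rceil$. A neighborhood of any core tie shows that $W(f_\omega)\gtrsim1$, so $v_{\mathcal F}\ge v$ for large $C$. For small $\kappa$, we also have $|\tau_\omega|\le1/2$.

Let $\widehat\omega$ index the interim allocation nearest to $q_{\widehat\pi}$. For large $C$, the right side of (15) is at most $1/2$, so each coordinate of $\widehat\omega$ is wrong with probability at least $1/4$. The oracle policy belongs to the class, so excess regret equals regret. By Lemma 1, its average is

$$\gtrsim\lambda\,\mathbb E\|q_{\widehat\pi}-q_{f_\omega}\|^2\ge\frac\lambda4\,\mathbb E\|q_{f_{\widehat\omega}}-q_{f_\omega}\|^2\gtrsim\frac\lambda{\ell^2}\gtrsim\frac k{n\lambda}.$$

□

### D.4 Proof of Theorem 5(b)

Choose $f,g,\tau$ as in the definition of flatness, with $R_\tau(f)+R_\tau(g)\le a^3/(64\sqrt n)$. Take $k=1$, $\tau_0=\tau/4$, $D=q_f-q_g$, $\phi=\eta D$, and $\eta=a/(8\sqrt n)$. Both trials have $v_{\mathcal F}\ge a/10$.

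Using $f$ when $\omega=1$ and $g$ otherwise gives an average value of at least

$$W(\tau)/4+\eta\|D\|^2/2-a^3/(64\sqrt n).$$

By (16), every rule has average value at most $W(\tau)/4+\eta\|D\|^2/4$. The difference is at least $a^3/(64\sqrt n)$. □

## E Verification of the Knapsack Examples

### E.1 Proof of Proposition 1

Use the cost levels as types. In (a), take $K_c=c(l',u')$ with $l<l'<u'<u$ and $u'>2l'$, and let $I_c$ be a compact subinterval. In (b), the stated open intervals are the cores and the stated closed intervals are the $I_c$. Condition 1 is immediate. In the constructions below, all unspecified scores are chosen inside their cores.

*Condition 2.* Fix a cost $c\ge2$ and $y\in K_1$. Form a batch from one cost-$c$ unit with score $cy$ and $m-1$ cost-one units. Give $c$ of the latter the score $y$, give $B-c$ of them higher scores, and give the rest lower scores. There are exactly two optimal allocations, and they exchange the costly unit with the $c$ units at $y$. This proves condition 2 in (a), and for all costs $c\ge2$ in (b).

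For cost one in (b), write $B=pk$, where $k\ge2$ is a cost. Given $t\in[1,11]$, choose $y\in(2,8)$ with $t+(k-1)y\in(3k,7k)$. Take $k$ cost-one units with scores $t,y,\ldots,y$, and $m-k\ge p$ cost-$k$ units. Give one of the latter the score $t+(k-1)y$, give $p-1$ of them higher scores, and give the rest lower scores. This is the required tie.

*Condition 3.* The first family of ties gives $a_ccy+b_c=c(a_1y+b_1)$ for an interval of values of $y$. Hence $a_c=a_1$ and $b_c=cb_1$.

Now fix a cost $k\ge2$ and write $B=pk+p'$ with $0\le p'<k$. Choose $y\in K_1$ with $(k-1)y\in K_k$. Any $y\in(2l',u')$ works in (a), and $y=7$ works in (b). Take $k-1$ cost-one units at $y$ and $p'$ cost-one units above $y$. Fill the batch with cost-$k$ units: one at $(k-1)y$, exactly $p-1$ above it, and the rest below it. The two optimal allocations exchange one cost-$k$ unit with $k-1$ cost-one units. Thus $b_k=(k-1)b_1$, and all intercepts vanish.

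*Condition 4.* This is automatic in (b). In (a), the density bound makes $\zeta$ arbitrarily small as the intervals expand. The span of $\mathcal F$ is a finite-dimensional space of bounded functions, so it satisfies $(P\phi^4)^{1/2}\le M\|\phi\|^2$ for some $M$. Hence $P[\phi^2\mathbf 1_{\mathcal C_{fg}^c}]\le M\sqrt{2\zeta}\,\|\phi\|^2\le\|\phi\|^2/2$ for small $\zeta$. □

### E.2 Proof of Corollary 1

The class satisfies Proposition 1(b). By Lemma 1, the value is Lipschitz in $\theta$, so restricting to the grid loses $O(1/n)$. Theorem 3 gives the upper bound.

For the lower bound, a cost-two unit with score $t\in[6,8]$ is treated with probability

$$H_\theta(t)=\tfrac14F_2(t)^2+\tfrac12F_1(t)F_2(t)+\tfrac14F_{11,\theta}(t).$$

Here $F_c$ is the distribution function of the score at cost $c$. On $[6,8]$, it is affine, increasing, and independent of $\theta$. The function $F_{11,\theta}$ is the distribution function of the sum of two cost-one scores. Since $F_{11,0}$ is convex on $(-\infty,10]$, Jensen's inequality gives $H_\theta\ge H_0$ on $[6,8]$. Moreover, $H_0$ is strictly convex there.

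Take $\tau_0=\frac14\mathbf 1\{c=2,\ 6.5\le b\le7.5\}$. The value under $\tau_0$ is continuous and even in $\theta$, and by the preceding paragraph it is larger at $1/2$ than at $0$. It therefore attains its maximum $v>0$ at two points $\pm\theta_*$ with $\theta_*>0$. Treatment probability is nondecreasing in a unit's own score, and $H_{\theta_*}$ is strictly increasing on $[6,8]$. Hence

$$a:=\langle\psi,q_{b+\theta_*\psi}\rangle=-\langle\psi,q_{b-\theta_*\psi}\rangle>0.$$

Apply (16) with $k=1$, $\phi=\eta\psi$, and $\eta=a/(4\sqrt n)$. Both trials have $v_{\mathcal F}\ge v+\eta a$, while a proper rule has average value at most $v+2\eta^2\sqrt n$. Its worst-case excess regret is therefore at least $a^2/(8\sqrt n)$. □
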